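# LEARNING A HIDDEN NON-UNIFORM HYPERGRAPH OF FIXED RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-detecting query tells whether a set of vertices contains an edge of a hidden hypergraph, none of whose edges contains another. Fix $2\le q<r$ and put $t=r-q+2$. We prove that the number of adaptive queries needed to learn a hypergraph with $n\ge m$ vertices and $m$ edges, all of sizes between $q$ and $r$, is
$$(1+o(1))\max\{mr\log_2 n,\ (2m/t)^{t/2}\}\qquad(m\to\infty).$$
Thus the larger of the counting bound and the lower bound of Angluin and Chen (2006) is sharp, leading constant included. One deterministic algorithm, which knows neither $m$ nor $q$, attains this value. Moreover, on every hypergraph of rank at most $r$, it is within a factor $r-1+o(1)$ and an additive term $O_r(m\log^5 m)$ of the best learning algorithm for that hypergraph up to relabeling. Only queries are counted, not running time.

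*Key words and phrases.* Graph learning, group testing, complex model, adaptive algorithm, independent covering family.

## 1. Introduction

In the *hypergraph learning problem*, a hypergraph $G$ on $[n]=\{1,\dots,n\}$ is hidden. It must be recovered from *edge-detecting queries*
$$Q(S)=1\ \text{ if } S \text{ contains an edge of } G,\qquad Q(S)=0\ \text{ otherwise}.$$
The problem arose in DNA physical mapping [11]. It is also known as group testing for complexes [17], and as learning a monotone DNF formula from membership queries [1]. Edges are nonempty. An edge that contains another one cannot be detected, so we assume as usual that the hidden hypergraph has no such edge.

Let $m$ be the number of edges of $G$ and let $\nu$ be the number of non-isolated vertices. The *rank* of $G$ is its largest edge size. We call $G$ *$(q,r)$-uniform* if all edge sizes lie between $q$ and $r$. Throughout, $r$ is fixed, implied constants may depend on $r$, and $\log$ has base 2.

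Angluin and Chen [3] learned graphs with $O(m\log n)$ queries. For $(q,r)$-uniform hypergraphs and $t=r-q+2$, they proved a lower bound $\Omega((2m/t)^{t/2})$ and gave a randomized algorithm with $m^{t/2}\,\mathrm{poly}(\log n)$ queries [2]. For rank $r$, there are deterministic algorithms with $O(m^r\log n)$ queries, by Chodoriwsky and Moura [6], and with $O(m\log n+m^{(r+3)/2})$ queries, by Abasi, Bshouty and Mazzawi [1]. D'yachkov et al. [7] showed that the answer is $(1+o(1))mr\log n$ when $m$ is fixed too. Emonts [8] studied the related search for defective edges in a known hypergraph of bounded rank.

Chang, Fu and Shih [5] learned $r$-uniform hypergraphs deterministically with $mr\log n+(6e)^rm^{(r+1)/2}$ queries. They ended by comparing their second term with the lower bound $(2m/r)^{r/2}$ for $(2,r)$-uniform hypergraphs, and remarked that no relation between the two problems was known.

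In this paper we give such a relation and use it to find the asymptotic complexity of every non-uniform class. A set is *independent* if it contains no edge. A family *covers* a set if one of its members contains that set. Let $\tau_j(G)$ be the least number of independent sets that cover all independent sets of size at most $j$. Such families are the *independent covering families* of [2]. Even a learner who has guessed $G$ needs $\tau_r(G)$ queries to confirm the guess.

We give a deterministic algorithm (Theorem 4.4) that learns every $G$ of rank at most $r$ with $m\ge2$ edges in
$$\nu\lceil\log n\rceil+\Big(1+O\Big(\frac1{\log m}\Big)\Big)\sum_{j=1}^r\tau_j(G)+O(m\log^5m)$$
queries. So, up to a constant factor and a nearly linear term, learning a hypergraph costs no more than locating its vertices and verifying it. General conversions of certificates into learning algorithms, such as [12], use the worst certificate size of a class and lose a factor that grows with the class.

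We also solve the extremal problem for $\tau_r$ asymptotically. If $G$ is $(q,r)$-uniform with $2\le q<r$, then (Theorem 3.7)
$$\tau_r(G)\le\big(2(m-\nu/r)/t\big)^{t/2}+o(m^{t/2}).$$
Together, the two results give the formula in the abstract for $n\ge m$ (Theorem 4.6). As far as we know, the leading constant of the $m^{t/2}$ term was not known for any pair $q<r$.

For graphs with a given number of *vertices*, the extremal problem goes back, in complementary form, to Erdős, Goodman and Pósa [9]. It was solved asymptotically by Balogh et al. [4]. As they do, we pass from fractional to integral covers by the nibble method.

## 2. Lower bounds

We begin with two bounds that apply to each hypergraph separately. The first is the standard teaching-set argument (see [2, 10]). Let $\mathrm{opt}(G)$ be the least $k$ such that some deterministic algorithm learns all hypergraphs of rank at most $r$ on $[n]$ and makes at most $k$ queries on every isomorphic copy of $G$.

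**Theorem 2.1.** *If $G$ has rank at most $r$ and at least one edge, then $\mathrm{opt}(G)\ge\max\{\tau_r(G),\ \nu\log(n/\nu)\}$.*

*Proof.* Suppose that the queries answered 0 do not cover some nonempty independent set $T$ with $|T|\le r$. Add $T$ as an edge and drop the edges that properly contain it. This gives a different hypergraph with the same answers, which proves the first bound. The second holds because $G$ has at least $\binom n\nu\ge(n/\nu)^\nu$ copies. □

The next bound combines counting with the construction of Angluin and Chen [2]. We include the proof to keep track of the constant.

**Theorem 2.2.** *Fix $2\le q<r$, let $t=r-q+2$, and let $n\ge m\to\infty$. Learning the $(q,r)$-uniform hypergraphs on $[n]$ with exactly $m$ edges requires*
$$(1-o(1))\max\{mr\log n,\ (2m/t)^{t/2}\}$$
*queries, even for randomized algorithms with error probability $o(1)$.*

*Proof.* Let $k$ be the largest integer with $t\binom k2\le m-1$. Take disjoint sets $C,V_1,\dots,V_t$ with $|C|=q-2$ and $|V_i|=k$. Let $G_0$ have the edges $C\cup\{u,v\}$, where $u\ne v$ lie in the same $V_i$. Pad $G_0$ to $m-1$ edges with $O(\sqrt m)$ disjoint $q$-sets on new vertices.

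The last edge consists of $C$ and one vertex from each $V_i$. It has size $r$, and there are $k^t=(1-o(1))(2m/t)^{t/2}$ choices for it. A set that is independent in $G_0$ contains at most one of these choices. Hence a deterministic algorithm with $h$ queries is correct on at most $h+1$ of them.

Next fix one edge of size $q$ and choose $m-1$ edges of size $r$ disjoint from it. The logarithm of the number of choices is at least $(m-1)r\log n-O(m\log m)$. A deterministic algorithm with $h$ queries is correct on at most $2^h$ of them.

Since $m\log m=o(m^{t/2})$, averaging over the random bits completes the proof. □

## 3. Covering the independent sets

In this section the hypergraph is known. Write $d(A)$ for the number of edges containing $A$, so that $d(\emptyset)=m$, and write $d(v)=d(\{v\})$. The letter $c$ denotes positive constants depending only on $r$.

Isolated vertices do not affect $\tau_j$. When bounding $\tau_j$ for $j\le r$, we may therefore assume that there are exactly $r$ of them. It is then enough to cover the independent sets of size exactly $j$, and there are $O(m^r)$ of these.

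**Lemma 3.1.** *Suppose that a random independent set contains each of $N$ given sets with probability at least $\rho>0$. Then these sets can be covered by at most $\rho^{-1}(2+\ln^+(\rho N))$ independent sets, where $\ln^+=\max\{0,\ln\}$.*

*Proof.* Take $\lceil\rho^{-1}\ln^+(\rho N)\rceil$ samples. In expectation at most $1/\rho$ sets remain, and each of them covers itself. □

Let $G$ be $(q,r)$-uniform with $q\ge2$ and $m\ge1$. For a nonempty independent set $T$, put
$$x(T)=\max_{A\subseteq T,\ |A|\le q-2}d(A)^{1/(q-|A|)},\qquad y(T)=\min\Big\{x(T),\ 1+\min_{v\in T}d(v)\Big\}.$$
Then $1\le y(T)\le x(T)\le\sqrt m$. The next lemma builds on the idea of Angluin and Chen [2] of fixing part of a known edge and sampling the other vertices.

**Lemma 3.2.** *There is a random independent set $I$, containing all isolated vertices, such that every independent $T$ with $1\le|T|\le r$ satisfies*
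$$\Pr[T\subseteq I]\ge\frac{c\,x(T)^{q-|T|+1}}{m\,y(T)}.$$

*Proof.* Start with $C=\emptyset$ and choose $s$ uniformly from $\{1,\dots,r+1\}$. Repeat the following step $s$ times. Choose a uniformly random subset $B$ of $C$. If some edge contains $B$, choose such an edge uniformly and add a uniformly random subset of it to $C$.

If the final $C$ contains an edge, let $I$ be the set of isolated vertices. Otherwise give the vertices of $C$ time 0, and give the other vertices independent uniform times in $[0,1]$. Delete the latest vertex of every edge, and let $I$ be the set that remains.

Fix $T$ and write $x=x(T)$, $y=y(T)$. We describe one favorable course of the first phase.

The first step adds a set $A_0\subseteq T$ attaining the maximum in the definition of $x$. This has probability at least $2^{-r}d(A_0)/m=2^{-r}x^{q-|A_0|}/m$.

After that, as long as $T$ has a $(q-1)$-subset $A\not\subseteq C$ with $d(A)\ge x$, the next step adds such an $A$. The set $B=A\cap C$ has at most $q-2$ elements, so $d(B)\le x^{q-|B|}$. This step therefore has probability at least
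$$4^{-r}d(A)/d(B)\ge4^{-r}x^{-|A\setminus C|}.$$

There are at most $r$ of these later steps. So with probability at least $c\,x^{q-|C|}/m$, the first phase ends with one particular set $C\subseteq T$ with two properties:

* every vertex of $C$ has degree at least $x$;
* $d(A)<x$ whenever $A\subseteq T$, $|A|\ge q-1$ and $A\not\subseteq C$.

Put $\gamma=2^{-r-2}$. If $y<x$, choose $v_0\in T$ with $d(v_0)+1=y$, and note that $v_0\notin C$. Condition on the event that each vertex of $T\setminus C$ has time at most $\gamma/x$, except that $v_0$, if defined, need only have time at most $\gamma/y$. This event has probability $(\gamma/x)^{|T|-|C|}\,x/y$.

We bound the expected number of edges $f$ whose latest vertex lies in $T$. Every edge has a vertex outside $T$. Hence the edges through $v_0$ contribute at most $d(v_0)\gamma/y\le\gamma$. Group the other edges by their trace $A=f\cap T$.

* If $A\subseteq C$, the group contributes nothing.
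* If $A\not\subseteq C$ and $|A|\le q-2$, it contributes at most $d(A)(\gamma/x)^{q-|A|}\le\gamma$.
* If $A\not\subseteq C$ and $|A|\ge q-1$, it contributes at most $d(A)\gamma/x\le\gamma$.

The total is at most $(2^r+1)\gamma\le1/2$. So $T\subseteq I$ with conditional probability at least $1/2$. Multiplying the three probabilities gives the lemma. □

**Corollary 3.3.**

*(a) If $1\le j\le r$ and $G$ is $(j,r)$-uniform with $m\ge1$, then some random independent set contains all isolated vertices and contains each independent $j$-set with probability at least $c/m$.*

*(b) If $2\le q\le j\le r$ and $G$ is $(q,r)$-uniform with $m\ge2$, then $\tau_j(G)=O(m^{(j-q+2)/2}\log m)$.*

*Proof.* For $2\le q\le j$, Lemma 3.2 gives every independent $j$-set probability at least $c\,m^{-(j-q+2)/2}$. This proves (a) for $j\ge2$, and (b) follows by Lemma 3.1. For $j=1$, take the isolated vertices and add a uniformly random non-isolated vertex, unless that vertex is itself an edge. □

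The leading constant comes from the following inequality for graphs. Lokshtanov et al. [16] proved a bound of the same kind in terms of degeneracy.

**Lemma 3.4.** *For every $t\ge1$, a graph with $M$ edges has a random independent set that contains each independent $t$-set with probability at least $(1+\sqrt{2M/t})^{-t}$.*

*Proof.* We may assume that $M\ge1$. The function $\ln(1+\sqrt{2z})$ is increasing and concave. Its tangent at $z=M/t$ gives numbers $a,b\ge1$ such that
$$1+\sqrt{2z}\le ba^z\quad(z\ge0),\qquad b^ta^M=(1+\sqrt{2M/t})^t.$$
With $a$ and $b$ fixed, we show that every graph $\Gamma$ has a random independent set $I$ with
$$\Pr[T\subseteq I]\ge b^{-|T|}a^{-|E(\Gamma)|}\quad\text{for all independent }T.\tag{1}$$

We use induction on the number of vertices. Isolated vertices can simply be put into $I$, so assume that there are none. Choose a vertex $v$ with probability proportional to $\sqrt{d(v)}$ and put it into $I$. Delete $v$ and its neighbors, and apply the induction hypothesis to the rest.

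Let $\Delta_v$ be the number of edges deleted. Then $2\Delta_v\ge\sum_{u\sim v}d(u)$, so the Cauchy–Schwarz inequality gives
$$\sqrt{d(v)}+\sum_{u\sim v}\sqrt{d(u)}\le\sqrt{d(v)}\,\big(1+\sqrt{2\Delta_v}\big)\le\sqrt{d(v)}\;ba^{\Delta_v}.\tag{2}$$

Let $p$ be the right side of (1). If $v$ is neither in $T$ nor adjacent to $T$, the conditional probability of $T\subseteq I$ is at least $p$. If $v\in T$, it is at least $ba^{\Delta_v}p$. By (2), the sum $\sum_{v\in T}\sqrt{d(v)}\,ba^{\Delta_v}$ is at least the sum of $\sqrt{d(u)}$ over all $u$ in or adjacent to $T$. Averaging over $v$ proves (1). □

We round this bound with Kahn's fractional form of the Frankl–Rödl–Pippenger theorem.

**Theorem 3.5** (Kahn; see [13, 14]). *For every integer $k$ and every $\gamma>0$ there is $\alpha>0$ with the following property. Suppose that some subsets of a finite set, each of size at most $k$, have nonnegative weights with sum $W$. Suppose that the subsets through each point have total weight at least $1$, and those through any two distinct points have total weight at most $\alpha$. Then the finite set is a union of at most $(1+\gamma)W$ of these subsets.*

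**Lemma 3.6.** *For $t\ge3$ and $\delta>0$ there is $K=K(t,\delta)$ with the following property. Let a hypergraph have $N\ge1$ vertices, no edge of size one, $m_2$ edges of size two and $m_3$ larger edges. Then its independent $t$-sets can be covered by at most*
$$(2m_2/t)^{t/2}+\delta N^t+K(m_3N^{t-3}+1)$$
*independent sets.*

*Proof.* Implied constants here depend only on $t$. Fix a large integer $s=s(t,\delta)$. By increasing $K$, we may assume that $N$ is large in terms of $s$ and $\delta$.

For an $s$-set $S$, let $M_S$ be the number of edges of size two in $S$. If $S$ contains no larger edge, scale the distribution of Lemma 3.4. This gives weights on the independent subsets of $S$, with sum
$$(1+\sqrt{2M_S/t})^t=(2M_S/t)^{t/2}+O(s^{t-1}),$$
that cover each independent $t$-subset of $S$ with weight at least 1. If $S$ contains a larger edge, give weight 1 to each of its independent $t$-subsets.

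Add these weights over all $S$ and divide by $\binom{N-t}{s-t}$. Every independent $t$-set is now covered with weight at least 1. Two distinct $t$-sets lie together in at most $\binom{N-t-1}{s-t-1}$ sets $S$, so they are covered jointly with weight $O(s^{t+1}/N)$.

The total weight $W$ equals $\binom Nt/\binom st$ times the mean weight given by a uniformly random $S$. In particular $W=O(N^t)$. A random $S$ contains a larger edge with probability at most $m_3(s/N)^3$, so such sets contribute at most $s^3m_3N^{t-3}$ to $W$.

We have $\mathbb E M_S\le m_2s^2/N^2$. Also $\operatorname{Var}M_S=O(s^3)$, because the events that two disjoint pairs lie in $S$ are negatively correlated. The function $(2z/t)^{t/2}$ has derivative $O(s^{t-2})$ on $[0,s^2]$. Hence
$$\mathbb E\,(2M_S/t)^{t/2}\le(s/N)^t(2m_2/t)^{t/2}+O(s^{t-1/2}).$$
Since $\binom Nt/\binom st\le(1+O(1/s))(N/s)^t$ and $m_2\le N^2$, we get
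$$W\le(2m_2/t)^{t/2}+O(s^{-1/2})N^t+s^3m_3N^{t-3}.$$

Now apply Theorem 3.5 with $k=\binom st$ and a small $\gamma=\gamma(t,\delta)$. The points are the independent $t$-sets, and each weighted independent set is represented by the family of its $t$-subsets. □

**Theorem 3.7.** *Fix $2\le q<r$ and let $t=r-q+2$. Uniformly over all $(q,r)$-uniform hypergraphs $G$ with $m$ edges and $\nu$ non-isolated vertices,*
$$\tau_r(G)\le\big(2(m-\nu/r)/t\big)^{t/2}+o(m^{t/2})\qquad(m\to\infty).$$

*Proof.* Fix $0<\epsilon<1/2$ and let $m$ be large. For an independent $r$-set $T$, put $\theta(T)=y(T)/\sqrt m$. Since $t\ge3$ and $x(T)\le\sqrt m$, Lemma 3.2 gives
$$\Pr[T\subseteq I]\ge\frac{c}{m\,x(T)^{t-3}\,y(T)}\ge\frac c{\theta(T)\,m^{t/2}}.\tag{3}$$

For $0<\theta<1$, let $\mathcal C_\theta$ be the family of $(q-2)$-sets of degree more than $\theta^2m$. Let $B_\theta$ be the set of vertices of degree more than $\theta\sqrt m/2$. Double counting gives
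$$|\mathcal C_\theta|\le2^r\theta^{-2},\qquad|B_\theta|\le2r\sqrt m/\theta.$$

Suppose that $\theta(T)>\theta\ge m^{-1/6}$. Then $x(T)>m^{1/3}$, so the maximum defining $x(T)$ is attained by a set of size exactly $q-2$. Also $d(v)+1>\theta\sqrt m\ge1$ for all $v\in T$. Therefore
$$T\text{ contains a member of }\mathcal C_\theta,\quad\text{and}\quad T\subseteq B_\theta.\tag{4}$$
It follows that $O(\theta^{-6r}m^{t/2})$ sets $T$ have $\theta(T)>\theta$. This count also holds when $\theta<m^{-1/6}$, since there are only $O(m^r)$ sets in all.

*Sets with $\theta(T)\le\epsilon$.* For $\theta=\epsilon,\epsilon/2,\epsilon/4,\dots$, consider the sets with $\theta/2<\theta(T)\le\theta$. By (3), the count above and Lemma 3.1, they can be covered by $O(\theta\log(1/\theta))m^{t/2}$ independent sets. The sum over $\theta$ is $O(\epsilon\log(1/\epsilon))m^{t/2}$.

*Sets with $\theta(T)>\epsilon$.* Let $Z$ be the union of $\mathcal C_\epsilon$, and let $B=B_\epsilon\setminus Z$. Then $|Z|=O_\epsilon(1)$ and $|B|=O_\epsilon(\sqrt m)$. By (4), $T$ is the disjoint union of some $C\in\mathcal C_\epsilon$ and a $t$-set $T'\subseteq B_\epsilon$. There are $O_\epsilon(m^{(t-1)/2})$ such sets in which $T'$ meets $Z$, and we let each of them cover itself.

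For $C\in\mathcal C_\epsilon$, let $G_C$ be the hypergraph on $B$ whose edges are the sets $f\setminus C$, where $f\subseteq C\cup B$ is an edge of $G$. A set $S\subseteq B$ is independent in $G_C$ exactly when $C\cup S$ is independent in $G$. So it remains to cover the independent $t$-sets of each $G_C$.

Every set $f\setminus C$ has at least two elements. If it has exactly two, then $f\cap Z=C$. Let $M_C$ be the number of edges of size two in $G_C$, and let $M$ be the number of edges of $G$ inside $Z\cup B$. It follows that $\sum_CM_C\le M$.

Apply Lemma 3.6 to each $G_C$, with $\delta$ small enough in terms of $\epsilon$ and $r$. The number of independent sets used is at most
$$\sum_C(2M_C/t)^{t/2}+\epsilon m^{t/2}+O_\epsilon(m^{(t-1)/2})\le(2M/t)^{t/2}+2\epsilon m^{t/2}.$$

Finally, $\nu\le|Z\cup B|+r(m-M)$, so $M\le m-\nu/r+O_\epsilon(\sqrt m)$. Since $\epsilon$ was arbitrary, the theorem follows. □

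## 4. Learning a hypergraph of rank $r$

We now present the algorithm RECONSTRUCT-HYPERGRAPH. It is given only $n$ and $r$. In its analysis we assume that $m\ge2$.

The algorithm numbers vertices $1,2,\dots$ in the order in which they first appear in an identified edge. Edges are found by the usual binary search (compare [2, Lemma 3]), arranged so that each vertex is expensive only once.

**Lemma 4.1.** *If $Q(S)=1$, then an edge in $S$ can be found with $k\lceil\log n\rceil+O(\log m)$ queries, where $k$ is the number of its vertices that were not yet numbered.*

*Proof.* Let $P$ list $S$ with the numbered vertices first, and put $A=\emptyset$. Find the shortest prefix $P'$ of $P$ with $Q(A\cup P')=1$. If $P'$ is empty, stop. Otherwise move its last vertex into $A$, let $P$ be the rest of $P'$, and repeat.

At the end $Q(A)=1$. The minimality of the prefixes gives $Q(A\setminus\{v\})=0$ for every $v\in A$. So $A$ is an edge, and there were at most $r+1$ searches.

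In each search, one query tells whether $P'$ lies within the numbered part of $P$. If it does, binary search takes $O(\log m)$ queries. If not, it takes at most $\lceil\log n\rceil$ queries and yields an unnumbered vertex. □

Outside this subroutine, the algorithm works with subsets of $\mathbb N=\{1,2,\dots\}$. Call a set *admissible* if it equals $\mathbb N\setminus X$, where $X$ consists of numbers already assigned. Such a set is queried by querying all vertices except those whose numbers lie in $X$.

For the analysis, fix an execution and extend its numbering to all $\nu$ non-isolated vertices. Then $G$ becomes a hypergraph on $\mathbb N$ with edges inside $[\nu]$, and the answers on admissible sets are unchanged. The algorithm need not know this extension.

Give each $A\subset\mathbb N$ with $|A|\le r$ the *weight* $w(A)=\prod_{i\in A}i^{-2}$. Then
$$\sum_Aw(A)\le\prod_{i\ge1}(1+i^{-2})<4,\qquad w(A)\ge(rm+r)^{-2r}\ \text{ if }A\subseteq[\nu+r].\tag{5}$$

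We first outline the algorithm. At *level* $j$, all edges of size less than $j$ are known, and we look for those of size $j$. We plan to query a smallest family covering all $j$-sets that contain no identified edge. The danger is that unknown edges spoil many members of this family, and that we notice only after paying for most of it.

So we first rehearse the plan several times. Each rehearsal really asks only a small part of the queries, and repairs the plan around the edges found. If the repairs become expensive, then enough edges have been found to pay for a new plan. Otherwise every edge ends up in few members of the plan, and we carry it out.

The repairs are made by the procedure below. It uses a *test* that accepts or rejects a set, and that rejects only after a query on that set was answered 1.

---

**Procedure** REFINE$(S)$, at level $j$

Let $U$ be the family of $j$-subsets of $S$ that contain no identified edge. While $U\ne\emptyset$, do the following.

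1. Among the admissible subsets of $S$ containing no identified edge, choose one, $S'$, whose subsets in $U$ have the largest total weight. Test $S'$.
2. If $S'$ is accepted, output it and remove its subsets from $U$.
3. If $S'$ is rejected, identify an edge in it by Lemma 4.1, and remove from $U$ every set containing that edge.

---

For example, let $j=2$ and $S=\mathbb N$, and let $\{1,2\}$ be the only identified edge. If both tests accept, the outputs are $\mathbb N\setminus\{2\}$ and then $\mathbb N\setminus\{1\}$.

We use two tests. The *exact test* queries $S'$ and accepts if $Q(S')=0$.

The *lazy test* has parameters $z\le F$ and uses multiplicative weights, in the manner of [15]. It keeps a number $u(A)\ge0$ for each $A\subset\mathbb N$ with $|A|\le r$. Write $\Phi=\sum_Au(A)$.

* If $\sum_{A\subseteq S'}u(A)\le\Phi/z$, it accepts $S'$ without a query and multiplies $u(A)$ by $1+z/F$ for all $A\subseteq S'$.
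* Otherwise it queries $S'$. If $Q(S')=0$, it accepts and sets $u(A)=0$ for all $A\subseteq S'$. If $Q(S')=1$, it rejects.

---

**Algorithm 1** RECONSTRUCT-HYPERGRAPH

For $j=1,\dots,r$, do the following.

**Step 1.** Let $\mathcal F$ be a shortest list of admissible sets, none containing an identified edge, that covers all $j$-sets containing no identified edge. Put $F=|\mathcal F|$ and $\eta=1/\log^2(2F)$.

**Step 2.** For each $z=1,2,4,\dots$ with $z\le\eta F$, make the following *pass*.

* Reset $u$ to $w$. Run REFINE on every member of $\mathcal F$ in turn, using the lazy test with parameters $z,F$.
* As soon as the pass has more than $|\mathcal F|+\eta F$ outputs, *abort*: return to Step 1 with the same $j$, keeping the identified edges.
* If the pass finishes, replace $\mathcal F$ by the list of its outputs. The number $F$ is not changed.

**Step 3.** Run REFINE on every member of $\mathcal F$, using the exact test.

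---

A *round* runs from an execution of Step 1 until an abort or the end of Step 3. A round has at most $\log(2F)$ passes. Hence
$$|\mathcal F|\le F+F/\log(2F)\tag{6}$$
throughout the round, and every pass, aborted or not, has at most $3F$ outputs. No member of $\mathcal F$ contains an edge identified before the round began.

**Lemma 4.2.** *Suppose that the admissible set $S$ contains no edge of size less than $j$. At any moment, REFINE$(S)$ has produced at most $1+O(k_S\log m)$ outputs, where $k_S$ is the current number of identified edges inside $S$.*

*Proof.* As long as $S$ contains no identified edge, the procedure chooses $S'=S$, and it stops if this set is accepted.

Otherwise apply Corollary 3.3(a) to the identified edges inside $S$, with vertex set $S$. The resulting random set is admissible. By averaging, each output removes at least a fraction $c/k_S$ of the weight of $U$.

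The family $U$ is invariant under permutations of the unassigned numbers. So if it is nonempty, it has a member inside $[\nu+r]$. By (5), its weight then lies between $(rm+r)^{-2r}$ and 4. The bound follows. □

**Lemma 4.3.** *In a pass with parameter $z$, the lazy test makes $O(z\log m)$ queries that are answered $0$. Every edge of $G$ lies in $O((F/z)\log m)$ outputs of the pass.*

*Proof.* Let $h$ be the number of these queries, and let an edge $f$ lie in $b$ outputs. All $b$ outputs were accepted without a query, and $u(f)$ is never set to 0.

An acceptance without a query multiplies $\Phi$ by at most $1+1/F$, and there are at most $3F$ of these. A query answered 0 multiplies $\Phi$ by at most $e^{-1/z}$. So at the end of the pass,
$$w(f)(1+z/F)^b=u(f)\le\Phi\le4e^3e^{-h/z}.$$
By (5), $b\ln(1+z/F)+h/z=O(\log m)$. Since $z\le F$, both claims follow. □

**Theorem 4.4.** *RECONSTRUCT-HYPERGRAPH identifies every hidden hypergraph $G$ of rank at most $r$ on $[n]$. If $G$ has $m\ge2$ edges and $\nu$ non-isolated vertices, the number of queries is at most*
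$$\nu\lceil\log n\rceil+\Big(1+O\Big(\frac1{\log m}\Big)\Big)\sum_{j=1}^r\tau_j(G)+O(m\log^5m).$$

*Proof.* We first prove correctness. A tested set contains no identified edge, so each rejection identifies a new edge. There are finitely many admissible sets, and a call of REFINE never outputs one twice, so each call ends. A round in which no edge is identified has one output for each member of $\mathcal F$ and cannot abort. Hence there are finitely many rounds.

Assume that all edges of size less than $j$ are known when level $j$ begins. Step 1 makes $\mathcal F$ cover every $j$-set that contains no identified edge, and REFINE preserves this property. After Step 3, all these sets are covered by queries answered 0. So every edge of size $j$ has been identified, and correctness follows by induction on $j$.

Next we count queries. There are $m$ rejections. Together with the calls to Lemma 4.1, they cost at most $\nu\lceil\log n\rceil+O(m\log m)$ queries. It remains to count the test queries answered 0 at a fixed level $j$.

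A $j$-set containing no identified edge is either independent in $G$ or an edge of $G$. Take an optimal family for $\tau_j(G)$ together with the unidentified edges of size $j$, and add all unassigned numbers to each member. This list meets the requirements of Step 1, so
$$F\le\tau_j(G)+m=O(m^r).\tag{7}$$
In particular $1/\eta=O(\log^2m)$. Members of $\mathcal F$ contain no edge of size less than $j$, so Lemma 4.2 applies to them.

*Aborted rounds.* Suppose that a round aborts in the pass with parameter $z$, after identifying $J$ edges in all. During this pass, each edge lies in $O((F/z)\log m)$ members of $\mathcal F$. This is trivial for $z=1$, and otherwise it is Lemma 4.3 for the previous pass.

The only identified edges that can lie in members of $\mathcal F$ are these $J$ edges. Hence
$$\sum_{S\in\mathcal F}k_S=O\big(J(F/z)\log m\big).$$
By Lemma 4.2, the pass has at most $|\mathcal F|+O(J(F/z)\log^2m)$ outputs. Since it aborted, $\eta F=O(J(F/z)\log^2m)$, and therefore $z=O(J\log^4m)$.

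By Lemma 4.3, the passes of this round together had $O(z\log m)=O(J\log^5m)$ test queries answered 0. Different rounds identify different edges, so all aborted rounds together cost $O(m\log^5m)$.

*The completed round.* By Lemma 4.3, Step 2 costs $O(\eta F\log m)$. When Step 3 begins, every edge lies in $O(\eta^{-1}\log m)=O(\log^3m)$ members of $\mathcal F$. Indeed, either the last pass had $z>\eta F/2$, or there was no pass and $F<1/\eta$.

By Lemma 4.2, Step 3 then costs at most $|\mathcal F|+O(m\log^4m)$. By (6), the whole round costs at most
$$F+\frac F{\log(2F)}+O\Big(\frac{F\log m}{\log^2(2F)}\Big)+O(m\log^4m).$$
Considering $F\ge m$ and $F<m$ separately, this is at most $(1+O(1/\log m))F+O(m\log^4m)$. Now use (7) and sum over $j$. □

**Corollary 4.5.** *For fixed $r\ge3$ and every $G$ of rank at most $r$ with $m\ge2$ edges, the algorithm makes at most*
$$\big(r-1+O(1/\log m)\big)\,\mathrm{opt}(G)+O(m\log^5m)$$
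*queries.*

*Proof.* Deleting the edges of size one, with their vertices, does not change $\tau_j$. So Corollary 3.3(b) gives $\tau_1(G)\le\tau_2(G)=O(m\log m)$. By Theorem 2.1, each of $\tau_3(G),\dots,\tau_r(G)$ is at most $\mathrm{opt}(G)$, and $\nu\lceil\log n\rceil\le\mathrm{opt}(G)+O(m\log m)$. □

**Theorem 4.6.** *Fix $2\le q<r$ and let $t=r-q+2$. As $m\to\infty$, uniformly in $n\ge m$, the worst-case number of adaptive edge-detecting queries needed to learn a $(q,r)$-uniform hypergraph on $[n]$ with $m$ edges is*
$$(1+o(1))\max\{mr\log n,\ (2m/t)^{t/2}\}.$$
*The upper bound is attained deterministically, without knowledge of $m$ or $q$. The lower bound holds for randomized algorithms that know both and have error probability $o(1)$.*

*Proof.* The lower bound is Theorem 2.2.

For the upper bound, Corollary 3.3(b) gives
$$\tau_j(G)\le\tau_{r-1}(G)=O(m^{(t-1)/2}\log m)\qquad(j<r).$$
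Also $m\log^5m=o(m^{t/2})$, because $t\ge3$. Put $\beta=\nu/(rm)\in[0,1]$. By Theorems 4.4 and 3.7, the algorithm makes at most
$$\beta\,mr\log n+(1-\beta)^{t/2}(2m/t)^{t/2}+o(m^{t/2})$$
queries. Since $(1-\beta)^{t/2}\le1-\beta$, the first two terms add up to at most the stated maximum. □

## 5. Concluding Remark

Theorem 4.4 explains the difference between the two classes compared in [5]. An $r$-uniform hypergraph has $\tau_r=O(m\log m)$ by Corollary 3.3, so the algorithm learns it with $mr\log n+O(m\log^5m)$ queries. For $(2,r)$-uniform hypergraphs with $r\ge3$, the term $(2m/r)^{r/2}$ is asymptotically the largest possible cost of verification. The answer is a maximum rather than a sum because the edges that make verification expensive lie on few vertices, and such edges are cheap to find.

Our proofs need $r$ to be fixed, and they give no explicit rate for the $o(1)$ in Theorem 4.6. The algorithm computes optimal covers, and we make no claim about its running time. We do not know whether an efficient algorithm attains the same leading constant, or what the best factor in Corollary 4.5 is.

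## References

[1] H. Abasi, N. H. Bshouty and H. Mazzawi, On exact learning monotone DNF from membership queries, Proc. ALT 2014; arXiv:1405.0792.

[2] D. Angluin and J. Chen, Learning a hidden hypergraph, J. Mach. Learn. Res. 7 (2006) 2215–2236.

[3] D. Angluin and J. Chen, Learning a hidden graph using $O(\log n)$ queries per edge, J. Comput. Syst. Sci. 74 (2008) 546–556.

[4] J. Balogh, J. He, R. A. Krueger, T. Nguyen and M. C. Wigal, Clique covers and decompositions of cliques of graphs, arXiv:2412.05522.

[5] H. Chang, H.-L. Fu and C.-H. Shih, Learning a hidden uniform hypergraph, Optim. Lett. 12 (2018) 55–62.

[6] J. Chodoriwsky and L. Moura, An adaptive algorithm for group testing for complexes, Theoret. Comput. Sci. 592 (2015) 1–8.

[7] A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu. Shchukin, On multistage learning a hidden hypergraph, arXiv:1601.06705.

[8] J. Emonts, Searching for many defective edges in hypergraphs, Ph.D. thesis, RWTH Aachen (2013).

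[9] P. Erdős, A. W. Goodman and L. Pósa, The representation of a graph by set intersections, Canad. J. Math. 18 (1966) 106–112.

[10] S. A. Goldman and M. J. Kearns, On the complexity of teaching, J. Comput. Syst. Sci. 50 (1995) 20–31.

[11] V. Grebinski and G. Kucherov, Reconstructing a Hamiltonian cycle by querying the graph: application to DNA physical mapping, Discrete Appl. Math. 88 (1998) 147–165.

[12] T. Hegedüs, Generalized teaching dimensions and the query complexity of learning, Proc. COLT 1995, 108–117.

[13] J. Kahn, A linear programming perspective on the Frankl–Rödl–Pippenger theorem, Random Structures Algorithms 8 (1996) 149–157.

[14] J. Kahn and P. M. Kayll, Fractional v. integral covers in hypergraphs of bounded edge size, J. Combin. Theory Ser. A 78 (1997) 199–235.

[15] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, Inform. Comput. 108 (1994) 212–261.

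[16] D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma and M. Zehavi, Covering small independent sets and separators with applications to parameterized algorithms, arXiv:1705.01414.

[17] D. C. Torney, Sets pooling designs, Ann. Comb. 3 (1999) 95–101.
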